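# Common Features Across K Heavy-Tailed Sources: A Sharp 2 + 2/K Moment Threshold for Eigenspace Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal components shared by several high-dimensional sources can be found by comparing sample eigenvectors. Li, Zeng, Li and Li (2026) prove that such a comparison is consistent when the innovations have more than four moments. We study how far this requirement can be lowered. We consider a fixed number $K$ of independent sources with well-conditioned covariance matrices, regular bulk edges, simple supercritical spikes, and sample sizes proportional to the dimension. Source $k$ has i.i.d. innovations $w_k$ with more than two moments.

For fixed innovation laws, products of smoothed outlier projectors behave as they do for bounded data, in all such models, if and only if $t^{2K+2}\prod_k\mathbb P(|w_k|>t)\to0$. For identical laws the critical exponent is $2+2/K$. This gives a consistent estimator of the number of common features when distinct features are separated. We prove a matching minimax lower bound for all rules that use the sample covariance matrices and tolerate vanishing operator-norm errors in them. For identity covariances and critical power tails, the number of false common features is asymptotically Poisson.

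## 1 Introduction

When principal component analysis (PCA) is applied to several related data sets, some directions are shared and others are specific to one set. Personalized PCA (Shi and Kontar, 2024) and group factor models (Chen, 2023) aim to separate the two kinds. Li, Zeng, Li and Li (2026) do so without knowing the ranks. Their spike-count estimator retains the sample eigenvectors that recur in two halves of a source. Their Feature Extraction (FE) procedure retains those that recur along a chain of $K$ sources. Related comparisons of independent eigenspaces are studied by Baharav et al. (2025), Yoon et al. (2026), and Chandak and Yun (2026).

The theory for FE assumes $a>4$ moments. For one matrix, four is the classical barrier. The largest eigenvalue of a white sample covariance matrix converges in probability to the bulk edge exactly when $t^4\mathbb P(|w|>t)\to0$ (Silverstein, 1989). With heavier tails, large entries create outliers of their own (Auffinger et al., 2009), and these compete with true spikes (Diaconu, 2022). To be mistaken for a common feature, however, a noise outlier must recur in every source. This suggests that the barrier should fall as $K$ grows.

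One line of earlier work passes the barrier by changing the matrix, either by deleting entries (Rebrova and Vershynin, 2018) or by counting self-avoiding walks (Ding, Hopkins and Steurer, 2020). Closest in purpose is Bao et al. (2025), who detect a signal in heavy-tailed noise through a non-Hermitian matrix built from two noisy copies of the same signal matrix. These methods use the raw observations. We use only the ordinary sample covariance matrices, and our sources share directions but have independent scores.

A second line concerns coincidences among large entries. Li, Lin, Liu, Xie and Zhao (2026) show that such collisions produce a staircase of critical tail exponents for the extreme eigenvalues of one sample correlation matrix. Our exponent comes from the same kind of count. Here the collisions occur across independent matrices and act on their eigenspaces, and our positive results allow each source its own covariance.

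We replace the chain of eigenvectors in FE by a chain of spectral windows and find the exact tail condition under which this chain removes the noise outliers. Products of projectors were used for group factors by Chen (2023). The bias correction is the one in FE.

**Contributions.** Under the assumptions of Section 4, we obtain three groups of results.

1. We give a necessary and sufficient tail condition for eigenspace matching (Theorem 1). For fixed laws with $a_k>2$ finite moments, it holds whenever $\sum_k(a_k-2)\ge2$. Thus moments beyond the second add up across sources.
2. We estimate the number of common features consistently under this condition (Theorem 2). If $K\ge2$ and the spikes exceed the half-sample threshold, as assumed for FE, then fixed laws with three moments also allow recovery of the spike counts and the locations of the common features.
3. We show that the threshold cannot be lowered, in the minimax sense, by any rule that is stable in the sample covariance matrices (Theorem 3). For identity covariances we find the Poisson law of false features at the threshold (Theorem 4).

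Section 2 gives the model, Section 3 the estimators, and Section 4 the results. All proofs are in the appendix.

## 2 Model Setup for Heavy-Tailed Heterogeneous Data

Source $k\in\{1,\dots,K\}$ provides $X_k=\Sigma_k^{1/2}W_k\in\mathbb R^{p\times n_k}$. Write
$$
\Sigma_k=\sum_{j=1}^p\lambda_{kj}u_{kj}u_{kj}^\top,\qquad S_k=\frac1{n_k}X_kX_k^\top .
$$
The eigenvalues $\lambda_{kj}$ of $\Sigma_k$ and $\hat\lambda_{kj}$ of $S_k$ are in decreasing order. The first $r_k\ge0$ population eigenvalues are the spikes. For matrices, $\|\cdot\|$ is the operator norm.

**Definition 1 (Common feature; Li, Zeng, Li and Li, 2026).** A common feature is a tuple $(j_1,\dots,j_K)$ with $j_k\le r_k$ such that $u_{1j_1},\dots,u_{Kj_K}$ agree up to sign. The number of such tuples is $r_{\rm s}$. The set of their $k$th coordinates is $\mathcal A_k^{\rm s}$.

**Definition 2 (Stable error).** Let $\hat r$ be a function of $K$ symmetric matrices. Its error at radius $\varrho$ is the outer probability
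$$
\operatorname{err}_\varrho(\hat r)=\mathbb P\Big(\hat r(S_1',\dots,S_K')\ne r_{\rm s}\ \text{ for some symmetric }S_k'\text{ with }\max_k\|S_k'-S_k\|\le\varrho\Big).
$$

Radius zero gives the usual error probability. A small error at a radius $\varrho_p\to0$ means that the answer also survives vanishing perturbations of the input.

## 3 Methodology

### 3.1 Identification of Common Features

**Example.** The following heuristic motivates the method. Let $\Sigma_k=I$, $n_k=p$ and $\mathbb P(|w_k|>t)\asymp t^{-a}$ with $2<a<4$. An entry of order $\sqrt p$ in row $i$ imitates a spike in direction $e_i$. A given row contains such an entry with probability of order $p^{1-a/2}$, so each source has about $p^{2-a/2}$ false spikes. The expected number of rows affected in all $K$ sources is of order $p^{1+K(1-a/2)}$. It tends to zero exactly when $a>2+2/K$.

True spikes need not occupy the leading sample positions, so we search over spectral windows. Fix a width $h>0$ and put $d=\lceil p/\log p\rceil$.

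**Step 1.** Set $\hat b_k=\hat\lambda_{kd}$. For $x>\hat b_k$, compute
$$
\hat m_k(x)=-\frac{1-p/n_k}{x}+\frac1{n_k}\sum_{j>d}\frac1{\hat\lambda_{kj}-x},\qquad
\hat\theta_k(x)=\left|\frac{\hat m_k(x)}{x\,\hat m_k'(x)}\right|^{1/2}.
$$

**Step 2.** Define the window $\varphi_x(t)=\min\{1,(2-|t-x|/h)_+\}$. For each $\mathbf x=(x_1,\dots,x_K)$ with $x_k\in h\mathbb Z\cap[\hat b_k+3h,1/h]$, compute
$$
T(\mathbf x)=\frac{\|\varphi_{x_1}(S_1)\cdots\varphi_{x_K}(S_K)\|}{\prod_{k<K}\hat\theta_k(x_k)\hat\theta_{k+1}(x_{k+1})}.
$$
Accept $\mathbf x$ if $T(\mathbf x)>1-\sqrt h$.

**Step 3.** Choose a largest family of accepted points whose first coordinates are pairwise more than $4h$ apart. Call its members *representatives*, and let $\hat r_{\rm s}$ be their number. For each representative, let $\hat v(\mathbf x)$ be a leading left singular vector of the product in Step 2.

### 3.2 Estimation of the Spike Counts and the Locations

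Fix $L\ge2$ and divide source $k$ into $L$ disjoint subsamples of size $\lfloor n_k/L\rfloor$. Apply Steps 1–3 with these subsamples as the sources, and let $\hat r_k$ be the resulting count. Each representative gives an estimated population spike $-1/\hat m(x_1)$, where $\hat m$ is computed from the first subsample. List these estimates in decreasing order.

For each representative $\mathbf x$ of the original $K$-source problem, find the entry of this list nearest to $-1/\hat m_k(x_k)$. The positions found form $\widehat{\mathcal A}_k^{\rm s}$.

## 4 Asymptotic Properties

### 4.1 Preliminaries

All limits are taken as $p\to\infty$. For a ratio $c_k$ and a limiting population spectral distribution $H_k$, let $F_k$ be the associated Marchenko–Pastur law and $b_k$ its right edge. Put
$$
\psi_k(\lambda)=\lambda+c_k\lambda\int\frac{t}{\lambda-t}\,dH_k(t),\qquad
\underline m_k(z)=-\frac{1-c_k}{z}+c_k\int\frac{dF_k(t)}{t-z},
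$$
$$
\theta_k(x)=\left(-\frac{\underline m_k(x)}{x\,\underline m_k'(x)}\right)^{1/2}\qquad(x>b_k).
$$
The function $\theta_k$ is smooth and positive. Let $\mathcal F_k$ be the class of continuous real functions that vanish on $(-\infty,b_k]$ and have a finite limit at $+\infty$.

### 4.2 The tail condition for eigenspace matching

**Assumption 1.** The matrices $W_k$ are independent. The entries of $W_k$ are i.i.d. copies of $w_k$, with $\mathbb Ew_k=0$, $\mathbb Ew_k^2=1$ and $\sup_p\mathbb E|w_k|^{a_0}<\infty$ for some $a_0\in(2,4]$. The law of $w_k$ may depend on $p$.

**Assumption 2.** $K$ is fixed and $p/n_k\to c_k\in(0,\infty)$.

**Assumption 3.** The norms $\|\Sigma_k\|$ and $\|\Sigma_k^{-1}\|$ are bounded, and the spectral distribution of $\Sigma_k$ converges to $H_k$. The number $r_k$ is fixed and $\lambda_{k,r_k+1}\to\max\operatorname{supp}H_k$. The derivative $\psi_k'$ has a zero $\alpha_k>\max\operatorname{supp}H_k$. The spikes of source $k$ converge to distinct limits larger than $\alpha_k$.

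**Remark 1.** The existence of $\alpha_k$ is the edge regularity also assumed for FE. It gives $b_k=\psi_k(\alpha_k)$ and $\underline m_k(\psi_k(\lambda))=-1/\lambda$ for $\lambda>\alpha_k$. We have added the bound on $\Sigma_k^{-1}$ and the convergence of the spikes. We write $\rho_{kj}=\lim\psi_k(\lambda_{kj})$ for $j\le r_k$.

The tail condition is
$$
\lim_{t\to\infty}\ \sup_p\ t^{2K+2}\prod_{k=1}^K\mathbb P(|w_k|>t)=0. \tag{T}
$$

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) Suppose (T) holds. On an extension of the probability space there are unit vectors $\tilde u_{kj}$, $j\le r_k$, independent across $k$, such that*
$$
\langle v,\tilde u_{kj}\rangle^2=\theta_k(\rho_{kj})^2\langle v,u_{kj}\rangle^2+o_P(1) \tag{1}
$$
*for every deterministic sequence of unit vectors $v$, and*
$$
\Big\|\prod_{k=1}^Kf_k(S_k)-\prod_{k=1}^K\Big(\sum_{j\le r_k}f_k(\rho_{kj})\,\tilde u_{kj}\tilde u_{kj}^\top\Big)\Big\|=o_P(1) \tag{2}
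$$
*for all fixed $f_k\in\mathcal F_k$.*

*(b) Suppose the laws do not depend on $p$ and (T) fails. Then (2) fails for $\Sigma_1=\dots=\Sigma_K=I$. More precisely, if $f\in\bigcap_k\mathcal F_k$ takes values in $[0,1]$ and equals one near $+\infty$, then*
$$
\limsup_{p\to\infty}\mathbb P\big(\|f(S_1)\cdots f(S_K)\|\ge1/2\big)>0 .
$$

**Remark 2.** For a single fixed law, (T) reads $t^{2+2/K}\mathbb P(|w|>t)\to0$. The exponents for $K=1,2,3,4$ are $4,\ 3,\ 8/3,\ 5/2$. If $\sup_p\mathbb E|w_k|^{a_k}<\infty$, Markov's inequality gives (T) when $\sum_k(a_k-2)>2$. For fixed laws, equality is enough.

### 4.3 Consistent identification of common features

**Assumption 4.** There is $\eta>0$ such that any two spike eigenvectors from different sources either agree up to sign or have absolute inner product at most $1-\eta$.

**Theorem 2.** *Let Assumptions 1–4 hold. There is $h_0>0$, depending only on $K$, $L$, $\eta$ and the limits in Assumptions 2–3, such that the following hold for each fixed $h<h_0$.*

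*(a) Under (T), $\operatorname{err}_{\varrho_p}(\hat r_{\rm s})\to0$ for every sequence $\varrho_p\to0$. With probability tending to one, each common feature $(j_1,\dots,j_K)$ has exactly one representative $\mathbf x$, and*
$$
\langle\hat v(\mathbf x),u_{1j_1}\rangle^2=\theta_1(\rho_{1j_1})^2+o_P(1).
$$

*(b) Suppose that, for every $k$, Assumption 3 also holds with $Lc_k$ in place of $c_k$, and $\sup_pt^{2+2/L}\mathbb P(|w_k|>t)\to0$. Then $\mathbb P(\hat r_k=r_k)\to1$. If (T) holds too, as it must when $L\le K$, then $\mathbb P(\widehat{\mathcal A}_k^{\rm s}=\mathcal A_k^{\rm s}\text{ for all }k)\to1$.*

**Remark 3.** The overlap in (a) equals that of the corresponding sample eigenvector for Gaussian data. With $L=2\le K$, the theorem gives both consistency conclusions of Li, Zeng, Li and Li (2026), for the modified estimators, under $t^3\mathbb P(|w|>t)\to0$.

### 4.4 A lower bound and the critical case

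**Theorem 3.** *Let Assumption 2 hold, and let $a_k>2$ satisfy $\sum_k(a_k-2)\le2$. Fix any $\beta>\max_kc_k^{-1/2}$, and consider the models*
$$
\mathsf M_0:\ \Sigma_k=I\ \text{ for all }k,\qquad
\mathsf M_i:\ \Sigma_k=I+\frac{\beta p}{n_k}e_ie_i^\top\ \text{ for all }k\quad(1\le i\le p).
$$
*They satisfy Assumptions 3–4, with $r_{\rm s}=0$ and $r_{\rm s}=1$ respectively. There are innovation laws, depending on $p$ and satisfying Assumption 1 and $\sup_p\mathbb E|w_k|^{a_k}<\infty$, and a constant $\kappa>0$ with the following property. If $\varrho_p\,p^{(\min_ka_k-2)/4}\to\infty$, then every sequence of rules $\hat r$ satisfies*
$$
\liminf_{p\to\infty}\Big\{\operatorname{err}^{\mathsf M_0}_{\varrho_p}(\hat r)+\max_{1\le i\le p}\operatorname{err}^{\mathsf M_i}_{\varrho_p}(\hat r)\Big\}\ge\kappa .
$$
*If $\sum_k(a_k-2)<2$, one may take $\kappa=1$.*

**Remark 4.** By Theorems 2 and 3, consistency at all vanishing radii, over all laws with bounded $a_k$th moments, is possible exactly when $\sum_k(a_k-2)>2$. The lower bound holds for arbitrarily strong fixed spikes and polynomially small radii. It does not cover rules that use the raw observations or details of $S_k$ below the stated radius.

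**Theorem 4.** *Let Assumptions 1–2 hold with $K\ge2$, $\Sigma_k=I$, and fixed laws satisfying*
$$
t^{a_k}\mathbb P(|w_k|>t)\to\kappa_k\in(0,\infty),\qquad a_k>2,\qquad\sum_k(a_k-2)=2 .
$$
*Put $\ell_{ki}=\max_j(W_k)_{ij}^2/n_k$ and $\mathcal C=\{i:\ell_{ki}>\sqrt{c_k}\text{ for all }k\}$. Then*
$$
|\mathcal C|\Rightarrow\operatorname{Poisson}\Big(\prod_{k=1}^K\kappa_k\,c_k^{\,a_k/4-1}\Big),\qquad
\lim_{h\downarrow0}\limsup_{p\to\infty}\mathbb P\big(\hat r_{\rm s}\ne|\mathcal C|\big)=0 .
$$

## 5 Conclusion

Requiring a direction to recur in $K$ independent sources lowers the critical moment from four to $2+2/K$. In the model studied here, no stable rule based on the sample covariance matrices has a better minimax threshold. Splitting one source into $L$ parts lowers its moment requirement in the same way, at the price of a stronger spike condition. We have not shown that this trade-off is optimal. A data-driven choice of $h$ and a growing number of sources also remain open.

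## Appendix A Proofs

### A.1 Removing the large entries

We suppress $k$ when treating one source. Constants $C$ do not depend on $p$.

Fix a level $\tau$ with $\sqrt p/\log p\le\tau=o(\sqrt p)$, and call an entry of $W$ *large* if its absolute value exceeds $\tau$. Let $\mathcal B$ be the set of large positions. Put $\delta=p\,\mathbb P(|w|>\tau)$ and $\gamma=(a_0-2)/4$. For large $p$, Markov's inequality gives
$$
\delta\le p^{-\gamma},\qquad\mathbb E|\mathcal B|=n\delta=O(p^{1-\gamma}). \tag{3}
$$

Form $\tilde W$ by replacing each large entry with an independent draw from the law of $w$ given $|w|\le\tau$. The entries $\tilde w$ of $\tilde W$ are i.i.d. with this conditional law. They are independent of the positions and values of the large entries. A tilde marks any object built from $\tilde W$.

Define
$$
\mathcal L(Y)=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},\qquad A=\mathcal L(X/\sqrt n),\qquad G(z)=(A-z)^{-1}.
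$$
The upper left $p\times p$ block of $f(A^2)$ is $f(S)$.

Every continuous real function with the same finite limit at $\pm\infty$ is a uniform limit on $\mathbb R$ of real-valued finite sums
$$
q(t)=q_0+\sum_lq_l(t-z_l)^{-1},\qquad z_l\notin\mathbb R. \tag{4}
$$
To see this, reduce to compact support, convolve with the Poisson kernel, and take Riemann sums. The approximation applies to $t\mapsto f(t^2)$ for $f\in\mathcal F$.

### A.2 Auxiliary lemmas and their proofs

The first lemma collects known results.

**Lemma 1.** *Let Assumptions 1–3 hold with $|w|\le C$, and let $v,v'$ be deterministic sequences of unit vectors.*

*(i) In probability, the spectral distribution of $S$ converges to $F$, $\hat\lambda_j\to\rho_j$ for $j\le r$, and $\hat\lambda_{r+1}\to b$. The first $r$ eigenvectors of $S$ satisfy (1).*

*(ii) If $\Sigma=I$ and $z\notin\mathbb R$ is fixed, then $v^\top(G(z)-M(z))v'=o_P(1)$. Here $M=\operatorname{diag}(m_1I_p,m_2I_n)$,*
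$$
m_2(z)=z\,\underline m(z^2),\qquad m_1^{-1}=-z-m_2,\qquad m_2^{-1}=-z-cm_1,
$$
*and $\operatorname{Im}m_1$ and $\operatorname{Im}m_2$ have the sign of $\operatorname{Im}z$.*

For (i), see Bai and Zhou (2008, Theorem 1.1) and Ding and Yang (2021, Theorems 3.6 and 3.10). Part (ii) is the isotropic global law; see Erdős, Krüger and Schröder (2019, Theorem 2.1). Since the conclusions hold for all deterministic sequences, they hold uniformly in the choice of $v,v'$.

**Lemma 2.** *For each $\varepsilon>0$, the matrix $\tilde W$ can be coupled with a matrix $W^\circ$ so that*
$$
\limsup_pp^{-1/2}\,\mathbb E\|\tilde W-W^\circ\|\le\varepsilon .
$$
*The entries of $W^\circ$ have mean zero, variance one, and the form $\phi(g_{ij})$, where the $g_{ij}$ are independent standard Gaussians and $\phi$ is bounded and Lipschitz uniformly in $p$. Consequently Lemma 1(i) holds for $\tilde S$.*

*Proof.* We have $|\mathbb E\tilde w|\le C\tau^{1-a_0}=o(p^{-1/2})$ and $\mathbb E\tilde w^2\to1$. In particular $\|\mathbb E\tilde W\|=o(\sqrt p)$.

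Write $\tilde w=Q(g)$ with $Q$ nondecreasing. Clip $Q$ to $[-N,N]$ to obtain $Q_N$, and put $\phi_0(x)=N^3\int_x^{x+N^{-3}}Q_N$. Assumption 1 gives $\mathbb E(Q-Q_N)^2(g)\le CN^{2-a_0}$. Monotonicity gives
$$
\mathbb E(\phi_0-Q_N)^2(g)\le2N\int\{Q_N(x+N^{-3})-Q_N(x)\}\,dx\le4/N .
$$
Standardize $\phi_0$ to obtain $\phi$, and let $\xi=\tilde w-\mathbb E\tilde w-\phi(g)$. Then $\mathbb E\xi=0$, and $v_N=\limsup_p\mathbb E\xi^2$ tends to zero as $N\to\infty$.

For fixed $N$ and large $p$, we have $\xi^2\le D:=4\tau^2$ and $n\mathbb E\xi^4/D^2\le C_Nn\tau^{-a_0}\le p^{-\gamma}$. Take $s=\gamma\log p/D$. Bennett's bound on the moment generating function gives
$$
\mathbb E\exp\Big\{s\sum_{j\le n}(\xi_{ij}^2-\mathbb E\xi^2)\Big\}\le\exp\{n\,\mathbb E\xi^4\,e^{sD}/D^2\}\le e .
$$
Therefore
$$
\mathbb E\max_i\sum_j\xi_{ij}^2\le n\mathbb E\xi^2+\frac{1+\log p}{s}=n\mathbb E\xi^2+O(\tau^2).
$$
The same argument applies to columns.

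For a matrix with i.i.d. centered entries, Seginer (2000) bounds the expected norm by a universal constant times the sum of the expected largest row length and the expected largest column length. Hence $\limsup_pp^{-1/2}\mathbb E\|(\xi_{ij})\|\le C\sqrt{v_N}$, and we choose $N$ large.

For the last claim, apply Lemma 1(i) to $W^\circ$, use the Weyl and Davis–Kahan inequalities, and let $\varepsilon\downarrow0$. The limits $\rho_1,\dots,\rho_r,b$ are distinct and do not depend on $\varepsilon$. ∎

The next lemma shows that the effect of the large entries is small in every fixed direction, although its norm need not be small.

**Lemma 3.** *For $f\in\mathcal F$ and $\varepsilon\in(0,1)$, there is a symmetric matrix $R$, depending only on $(W,\tilde W)$, such that*

- *$\|R\|\le2\|f\|_\infty+2$;*
- *$\|f(S)-f(\tilde S)-R\|\le2\varepsilon$ with probability tending to one;*
- *$\mathbb E\|Rv\|^2\le C_{f,\varepsilon}\,\delta\,\|v\|^2$ for every deterministic $v$.*

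*Proof.* By Lemma 2, the event $\Omega=\{\|\tilde A\|\le C_0\}$ has probability tending to one for some $C_0$. Choose $q$ as in (4) within $\varepsilon$ of $f(t^2)$. Let $R$ be the upper left block of $\mathbf 1_\Omega\{q(A)-q(\tilde A)\}$. The first two claims follow.

Let $\mathcal I$ and $\mathcal J$ be the sets of rows and columns that meet $\mathcal B$. Let $\Pi$ be the orthogonal projector onto $\Sigma^{1/2}\mathbb R^{\mathcal I}\oplus\mathbb R^{\mathcal J}$. It is independent of $\tilde W$, and $A-\tilde A=(A-\tilde A)\Pi$.

If $E$ has columns $e_i$, $i\in\mathcal I$, the first block of $\Pi$ is
$$
\Sigma^{1/2}E(E^\top\Sigma E)^{-1}E^\top\Sigma^{1/2}\preceq\|\Sigma^{-1}\|\,\Sigma^{1/2}EE^\top\Sigma^{1/2}.
$$
Each row or column meets $\mathcal B$ with probability at most $C\delta$. Hence $\|\mathbb E\Pi\|\le C\delta$.

The resolvent identity gives
$$
G-\tilde G=-G(A-\tilde A)\,\Pi\tilde G,\qquad G(A-\tilde A)=I-G(\tilde A-z).
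$$
The last matrix has norm at most $C_z$ on $\Omega$, whatever the sizes of the large entries. By independence,
$$
\mathbb E\,\mathbf 1_\Omega\|(G-\tilde G)v\|^2\le C_z^2\,\mathbb E\|\Pi\tilde Gv\|^2\le C_z'\,\delta\|v\|^2 .
$$
Summing over the finitely many poles of $q$ proves the third claim. ∎

The last lemma is needed only for Theorem 4. It concerns a perturbation of rank $o(p)$, in the spirit of Huang (2018).

**Lemma 4.** *Let $\Sigma=I$, and let $Y$ have entries $n^{-1/2}w_{ij}\mathbf 1\{|w_{ij}|>\tau\}$. For $f\in\mathcal F$, define*
$$
\chi_f(\ell)=(\theta^2f)(\psi(1+\ell))\ \text{ if }\ell>\sqrt c,\qquad\chi_f(\ell)=0\ \text{ otherwise}.
$$
*Let $V\subset\mathbb R^p$ be a random subspace with $\dim V=o_P(p)$, such that $(V,Y)$ is independent of $\tilde W$. Then its projector satisfies*
$$
\|\Pi_V\{f(S)-\chi_f(YY^\top)\}\Pi_V\|=o_P(1).
$$

*Proof.* Fix $z\notin\mathbb R$. We first show that
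$$
\|\Pi_U(\tilde G-M)\Pi_U\|=o_P(1) \tag{5}
$$
for deterministic subspaces $U\subset\mathbb R^{p+n}$ of dimension $o(p)$.

Let $G^\circ$ be the resolvent built from $W^\circ$. For unit vectors $v,v'$, the form $v^\top G^\circ v'$ is a $Cp^{-1/2}$-Lipschitz function of the underlying Gaussians. It therefore deviates from its mean by more than $t$ with probability at most $4e^{-pt^2/C}$. By Lemma 1(ii) and boundedness, the mean is $v^\top Mv'+o(1)$ uniformly. A union bound over pairs from a $1/4$-net of the unit sphere of $U$, of size at most $9^{\dim U}$, proves (5) for $G^\circ$. Lemma 2 and the resolvent identity transfer it to $\tilde G$.

Put $B=\mathcal L(Y)$. Since $A-\tilde A-B$ consists of the resampled entries, $\mathbb E\|A-\tilde A-B\|_F^2=O(\delta)$. Thus $G'=(\tilde A+B-z)^{-1}$ satisfies $\|G-G'\|=o_P(1)$.

Let $G_0=(M^{-1}+B)^{-1}$. The equations for $m_1,m_2$ give $\|G_0\|\le|\operatorname{Im}z|^{-1}$. From $(I-G'B)\tilde G=G'$ and $M(I-BG_0)=G_0$, we obtain
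$$
G'-G_0=(I-G'B)(\tilde G-M)(I-BG_0).
$$
The outer factors equal $G'(\tilde A-z)$ and $M^{-1}G_0$, so their norms are $O_P(1)$.

View $V$ as a subspace of $\mathbb R^{p+n}$ and put $U=V+\operatorname{range}B$. After multiplying the last identity by $\Pi_V$ on both sides, we may insert $\Pi_U$ on both sides of $\tilde G-M$. Conditioning on $(V,Y)$ and using (3) and (5) gives
$$
\|\Pi_V(G-G_0)\Pi_V\|=o_P(1). \tag{6}
$$

The upper left block of $G_0$ is the function
$$
\ell\mapsto s_\ell(z)=-\frac1{z+(1+\ell)m_2(z)}=-\frac1{z\{1+(1+\ell)\underline m(z^2)\}}
$$
applied to $YY^\top$. For $\ell\ge0$, $s_\ell$ maps the upper half-plane to itself and is asymptotic to $-1/z$. It is therefore the Stieltjes transform of a probability measure $\nu_\ell$. By (4) and (6), the lemma holds with $\int f(t^2)\,d\nu_\ell(t)$ in place of $\chi_f(\ell)$.

It remains to evaluate this integral. On $(b,\infty)$, $\underline m$ increases from $-1/(1+\sqrt c)$ to $0$. So $\nu_\ell$ has mass outside $[-\sqrt b,\sqrt b]$ only if $\ell>\sqrt c$. That mass lies at the poles $\pm\sqrt\rho$, where $\rho=\psi(1+\ell)$. The residues give the total mass $\{\rho(1+\ell)\underline m'(\rho)\}^{-1}=\theta(\rho)^2$. ∎

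### A.3 Proof of Theorem 1

**Part (a).** Let $\omega(t)=\sup_{s\ge t}\sup_ps^{2K+2}\prod_k\mathbb P(|w_k|>s)$, which tends to zero. Choose
$$
\tau=\sqrt p\,\max\big\{1/\log p,\ \omega(p^{1/4})^{1/(4K+4)}\big\}.
$$
For large $p$,
$$
p\prod_k\delta_k\le p^{K+1}\tau^{-2K-2}\omega(\tau)\le\omega(p^{1/4})^{1/2}\to0. \tag{7}
$$

Let $\tilde u_{kj}$ be the leading eigenvectors of $\tilde S_k$, and put $P_k=\sum_{j\le r_k}f_k(\rho_{kj})\tilde u_{kj}\tilde u_{kj}^\top$. Lemma 2 gives (1) and $\|f_k(\tilde S_k)-P_k\|=o_P(1)$. Take $R_k$ from Lemma 3. Then
$$
\Big\|\prod_kf_k(S_k)-\prod_k(P_k+R_k)\Big\|\le C\varepsilon+o_P(1),
$$
where $C$ does not depend on $\varepsilon$.

The pairs $(P_k,R_k)$ are independent across $k$. For any matrix $Z$ independent of $R_k$, Lemma 3 applied column by column gives
$$
\mathbb E\|R_kZ\|_F^2\le C_\varepsilon\delta_k\,\mathbb E\|Z\|_F^2. \tag{8}
$$
Expand $\prod_k(P_k+R_k)$. Iterating (8) and using (7),
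$$
\mathbb E\|R_1\cdots R_K\|_F^2\le C_\varepsilon^K\,p\prod_k\delta_k\to0 .
$$
A term containing both kinds of factor contains an adjacent pair $R_kP_{k+1}$ or $P_kR_{k+1}$. Since $\|P_k\|_F\le C$, this pair is $o_P(1)$ in norm by (3), (8) and symmetry. The other factors are bounded. Only $P_1\cdots P_K$ remains, and letting $\varepsilon\downarrow0$ proves (2).

**Part (b).** Fix a large constant $N$. Let $E_i$ be the event that, in every source, row $i$ has an entry exceeding $N\sqrt p$ in absolute value. These events are independent. By finite variance, their common probability $\pi$ satisfies
$$
\pi\sim\prod_kn_k\mathbb P(|w_k|>N\sqrt p)\to0 .
$$
Choose $t_m\to\infty$ along which the expression in (T) stays bounded below, and take $p=\lfloor(t_m/N)^2\rfloor$. Along this subsequence $p\pi$ is bounded below. Hence so is $\mathbb P(\bigcup_iE_i)$.

Condition on the first $i$ for which $E_i$ occurs, and on row $i$ of every source. Let $j_k$ be the first column with $|(W_k)_{ij_k}|>N\sqrt p$. The conditioning multiplies second moments in other rows by at most $(1-\pi)^{-1}\le2$. So, with conditional probability at least $1/2$,
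$$
\sum_k\sum_{i'\ne i}(W_k)_{i'j_k}^2\le4Kp .
$$
On this event, the choice $y=\sqrt{n_k}\,e_{j_k}/(W_k)_{ij_k}$ gives
$$
e_i^\top(I+S_k)^{-1}e_i=\min_y\big\{\|e_i-n_k^{-1/2}W_ky\|^2+\|y\|^2\big\}\le\frac{4Kp+n_k}{N^2p}.
$$
Since $(1-f(t))^2\le C_f/(1+t)$ for $t\ge0$, we get $\|f(S_k)e_i-e_i\|\le C/N$. Therefore $\|f(S_1)\cdots f(S_K)e_i-e_i\|\le CK/N$, which is at most $1/2$ for large $N$. ∎

### A.4 Proof of Theorem 2

**Step 1: The correction factors.** By (3), $\operatorname{rank}(S_k-\tilde S_k)\le2|\mathcal B_k|=o_P(d)$. Interlacing and Lemma 2 show that the spectral distribution of $S_k$ converges to $F_k$, and that $\hat b_k\le b_k+o_P(1)$. Since $d=o(p)$, also $\hat b_k\ge b_k-o_P(1)$. Thus, for fixed $x>b_k$, we have $\hat m_k(x)\to\underline m_k(x)$ and $\hat\theta_k(x)\to\theta_k(x)$ in probability.

**Step 2: The accepted points.** Take $h$ so small that $10h$ is less than every gap among $b_k,\rho_{k1},\dots,\rho_{kr_k}$, and every $\rho_{kj}+h$ is less than $1/h$. With probability tending to one, the grid for source $k$ lies in the fixed finite set $h\mathbb Z\cap(b_k+2h,1/h]$ and has a point within $h$ of each $\rho_{kj}$. The corresponding windows belong to $\mathcal F_k$.

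If some interval $(x_k-2h,x_k+2h)$ contains no $\rho_{kj}$, then (2) gives $T(\mathbf x)=o_P(1)$. Otherwise each interval contains exactly one, say $\rho_{kj_k}$. Using (1) first conditionally on one source and then for that source gives
$$
|\langle\tilde u_{kj},\tilde u_{k+1,l}\rangle|=\theta_k(\rho_{kj})\theta_{k+1}(\rho_{k+1,l})\,|\langle u_{kj},u_{k+1,l}\rangle|+o_P(1).
$$
The second product in (2) now has rank at most one. By smoothness of the $\theta_k$,
$$
T(\mathbf x)=\{1+O(h)\}\prod_k\varphi_{x_k}(\rho_{kj_k})\prod_{k<K}|\langle u_{kj_k},u_{k+1,j_{k+1}}\rangle|+o_P(1). \tag{9}
$$

For small $h$, the following hold with probability tending to one. If $(j_1,\dots,j_K)$ is not common, Assumption 4 and (9) show that $\mathbf x$ is rejected. If it is common and $|x_k-\rho_{kj_k}|\le h$ for all $k$, then $\mathbf x$ is accepted.

**Step 3: Counting and stability.** Accepted points of the same feature have first coordinates less than $4h$ apart. Different features have different $j_1$, so their first coordinates are more than $6h$ apart. Each feature therefore has exactly one representative.

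At a representative, the product is within $o_P(1)$ of a multiple of $\tilde u_{1j_1}\tilde u_{Kj_K}^\top$ whose coefficient is bounded away from zero. The overlap claim follows from (1).

Replacing $S_k$ by $S_k'$ moves each eigenvalue by at most $\varrho_p$. By (4) and the resolvent identity, it moves each $\varphi_x(S_k)$ by $o(1)$ in norm, uniformly in $S_k'$. The acceptance and rejection claims in Step 2 have fixed margins, so they hold simultaneously for all such perturbations. This proves (a).

**Step 4: Spike counts and locations.** The $L$ subsamples of source $k$ satisfy Assumptions 1–4 and (T), with $L$ in place of $K$. They have exactly $r_k$ common features, so (a) gives $\mathbb P(\hat r_k=r_k)\to1$.

By Remark 1 and Step 1, each value $-1/\hat m$ used in Section 3.2 is within $O(h)+o_P(1)$ of the corresponding population spike. The spikes have distinct limits, so the nearest-entry rule finds the right position for small $h$. ∎

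### A.5 Proof of Theorem 3

**Step 1: The laws.** Put $\pi_k=p^{-a_k/2}$ and $w_k=\sigma_k(g+\zeta_k)$. Here $g$ is standard Gaussian and $\sigma_k^2=(1+\beta p\pi_k)^{-1}$. The independent *jump* $\zeta_k$ equals each of $\pm\sqrt{\beta p}$ with probability $\pi_k/2$ and is zero otherwise. Then $w_k$ is standardized and $\mathbb E|w_k|^{a_k}\le C(1+\beta^{a_k/2})$.

**Step 2: Planting a collision.** Let $\mathbb P_0$ be the law of all Gaussians and jumps under $\mathsf M_0$. Let $E_i$ be the event that row $i$ has exactly one jump in each source. The count $Z=\sum_i\mathbf 1_{E_i}$ is binomial, with mean
$$
\mu\sim p^{1-\sum_k(a_k-2)/2}\prod_kc_k^{-1}.
$$
The mixture $\mathbb Q=p^{-1}\sum_i\mathbb P_0(\cdot\mid E_i)$ has density $Z/\mu$ with respect to $\mathbb P_0$. The two laws can therefore be coupled to agree with probability $\mathbb E\min(1,Z/\mu)$. This probability has a positive limit if $\sum_k(a_k-2)=2$. It tends to one if the sum is smaller. Let $\kappa$ be the limit.

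**Step 3: A collision imitates a spike.** We couple $\mathbb P_0(\cdot\mid E_i)$ with $\mathsf M_i$, one source at a time, and omit the common factor $\sigma$. Put $\lambda=1+\beta p/n$. In the two models, row $i$ of $X$ is respectively
$$
x=g\pm\sqrt{\beta p}\,e_j,\qquad x'=\sqrt\lambda\,(g'+\zeta'),
$$
where $j$ is uniform. Draw $x$ and $x'$ independently.

Let $D$ be the matrix of the other rows in the first model, and let $J$ be the set of columns in which $D$ has a jump. Then $|J|=O_P(p^2\pi)=o_P(p)$. Given the jumps, $D_{J^c}$ is a standard Gaussian matrix independent of $(D_J,x,x')$.

Choose an orthogonal matrix $O$, depending only on $(J,x,x')$, that sends the direction of $x'_{J^c}$ to that of $x_{J^c}$. In the second model use $D'=(D_J,\ D_{J^c}O)$. By rotation invariance, $D'$ has the correct law and is independent of $x'$. Moreover $D'D'^\top=DD^\top$, so the two sample covariance matrices differ only in row and column $i$.

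With probability tending to one, $j\notin J$ and $\zeta'=0$. On this event,
$$
\|x\|^2,\ \|x'\|^2=\lambda n+O_P(\sqrt p),\qquad
\|x_{J^c}\|^2,\ \|x'_{J^c}\|^2=\lambda n+O_P(\sqrt p+|J|).
$$
The diagonal entries thus differ by $O_P(p^{-1/2})$. For the remaining entries,
$$
\frac1n\|Dx-D'x'\|\le\frac1n\|D_J(x_J-x'_J)\|+\frac1n\|D_{J^c}\|\,\big|\|x_{J^c}\|-\|x'_{J^c}\|\big| .
$$
The vector $x_J-x_J'$ is centered Gaussian with covariance $(1+\lambda)I$, and is independent of $D_J$ given $J$. Also $\mathbb E\|D_J\|_F^2=O(p^3\pi)$. So the first term is $O_P(\sqrt{p\pi})$. The second is $O_P(p^{-1/2}+p\pi)$. Since every $a_k\le4$,
$$
\|S_k-S_k'\|=O_P\big(p^{-(a_k-2)/4}\big).
$$

**Step 4: Conclusion.** Combining Steps 2 and 3 couples $\mathsf M_0$ with the uniform mixture of the $\mathsf M_i$ so that $\max_k\|S_k-S_k'\|\le\varrho_p$ with probability at least $\kappa-o(1)$. On this event, $(S_k')_k$ is an admissible input under both models. The value $\hat r(S_1',\dots,S_K')$ cannot be both $0$ and $1$, so one of the two errors occurs. Bounding the average over $i$ by the maximum finishes the proof. ∎

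### A.6 Proof of Theorem 4

**Step 1: The Poisson limit.** The rows are independent, and for $y_k>0$,
$$
p\,\mathbb P(\ell_{ki}>y_k\text{ for all }k)\to\prod_k\kappa_k\,c_k^{\,a_k/2-1}y_k^{-a_k/2}.
$$
Hence the points $(\ell_{1i},\dots,\ell_{Ki})$, $i\in\mathcal C$, converge to a finite Poisson process with absolutely continuous intensity. Setting $y_k=\sqrt{c_k}$ gives the stated mean.

**Step 2: Reduction to the large entries.** Take $\tau=\sqrt p/\log p$, so that $p\prod_k\delta_k=O((\log p)^{2K+2})$. Let $f_k\in\mathcal F_k$ be nonnegative. Define
$$
N_k=\chi_{f_k}(Y_kY_k^\top)\quad(1<k<K),\qquad N_k=\chi_{f_k^2}(Y_kY_k^\top)^{1/2}\quad(k=1,K).
$$
The matrices $f_k(S_k)$ and $N_k$ have bounded norm. They have rank $o_P(p)$, by convergence of the spectral distribution and (3).

Replace the interior factors of $\prod_kf_k(S_k)$ by $N_k$ one at a time. Each replacement uses Lemma 4, with $V$ the sum of the ranges of the two neighbouring factors. For the first factor, write $\|f_1(S_1)Z\|^2=\|Z^\top f_1^2(S_1)Z\|$, where $Z$ is the rest of the product, and take $V=\operatorname{range}Z$. Treat the last factor in the same way after transposing. This gives
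$$
\|f_1(S_1)\cdots f_K(S_K)\|=\|N_1\cdots N_K\|+o_P(1). \tag{10}
$$

**Step 3: Only simple collisions contribute.** Form a bipartite graph whose edges are the large entries. The $p$ row vertices are shared, and each source has its own column vertices. Call a component *full* if it has an edge from every source.

A spanning tree of a full component also has an edge from every source. If this tree has exactly $K$ edges, the component consists of one row with one large entry in each source. The expected number of trees with $m$ edges that use every source is at most
$$
C^m\,p\prod_k\delta_k\cdot\big(\max_k\delta_k\big)^{m-K}.
$$
Indeed, there are at most $C^m$ shapes with edges labelled by sources, and at most $(Cp)^{m+1}$ choices of vertices. By (3), the sum over $m>K$ tends to zero. So, with probability tending to one, all full components have the simple form just described.

The entry $(N_k)_{ii'}$ vanishes unless $i$ and $i'$ lie in the same nontrivial component of the graph of source $k$. Only full components can therefore contribute to $N_1\cdots N_K$. On the row $i$ of such a component, $Y_kY_k^\top e_i=\ell_{ki}e_i$. Hence the product is diagonal and supported on $\mathcal C$. With $\rho_{ki}=\psi_k(1+\ell_{ki})$, (10) becomes
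$$
\Big\|\prod_kf_k(S_k)\Big\|=\max_{i\in\mathcal C}\ \prod_kf_k(\rho_{ki})\prod_{k<K}\theta_k(\rho_{ki})\theta_{k+1}(\rho_{k+1,i})+o_P(1), \tag{11}
$$
where an empty maximum is zero.

**Step 4: The estimator.** Fix $\varepsilon>0$. By Step 1, there is $\Delta>0$ such that the following event has probability at least $1-\varepsilon$ for large $p$: for each $k$, the numbers $\rho_{ki}$, $i\in\mathcal C$, lie in $[b_k+\Delta,1/\Delta]$ and are $\Delta$-separated.

Step 1 of Section A.4 did not use (T), so it still applies. On this event, for small $h$, (11) gives
$$
T(\mathbf x)=\{1+O(h)\}\max_{i\in\mathcal C}\prod_k\varphi_{x_k}(\rho_{ki})+o_P(1).
$$
The counting argument of Section A.4 then yields exactly one representative for each $i\in\mathcal C$ and no others. Thus $\limsup_p\mathbb P(\hat r_{\rm s}\ne|\mathcal C|)\le\varepsilon$ for all small $h$. ∎
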